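# NEARSIGHTEDNESS OF UNITARY RANDOM-MATRIX ENSEMBLES WITH A PRESCRIBED DENSITY OF LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unitary ($\beta=2$) ensembles of arbitrary sizes and with arbitrary confinement are compared under a single assumption: their exact mean densities of levels coincide on an interval $(-R,R)$. We prove that the joint distributions of all their levels in $[-r,r]$ differ by at most $Cr/R$ in total variation. The constant is absolute, so the bound does not depend on the number of levels observed, and the order $r/R$ cannot be improved. If the density is exactly constant on $(-R,R)$, the same bound holds for the distance to the sine process. The proof also compares the two-point Green's functions of the two ensembles, and bounds the error in Dyson's mean-field equation for the difference of their potentials.

---

An invariant ensemble of $n\times n$ Hermitian matrices, $P[\mathbf H]\propto\exp\{-2\operatorname{tr}V[\mathbf H]\}$, has the eigenvalue distribution [1]

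$$
\frac1Z\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^n d\mu(x_i),\qquad d\mu=e^{-2V}dx. \tag{1}
$$

In Balian's derivation [2], the physical input is the mean density of levels, and the confinement potential $V$ is the Lagrange multiplier that enforces it. We call (1) a *unitary ensemble* whenever $\mu$ is a positive measure on $\mathbb R$ with more than $n$ points in its support and $\int(1+x^2)^{n-1}d\mu<\infty$. Its *density of levels* is the measure $\rho$ that assigns to a set the expected number of levels in it. No smoothing and no large-$n$ limit enter this definition.

Freilikher, Kanzieper and Yurkevich [3] studied (1) at large $n$ for strongly confining potentials of Freud and Erdős type. They found that local correlations depend on $V$ only through the local density, and smoothed correlations only through the ends of the spectrum. Solving their formula for the density with respect to $V$, they recovered Dyson's mean-field equation [4],

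$$
V(x)=\int\log|x-t|\,d\rho(t)+\text{const}. \tag{2}
$$

The first finding is local, but Eq. (2) is not. Suppose that the density is held fixed near the origin while the distant levels are rearranged, added or removed. By Eq. (2), the potential near the origin may have to change by an amount of order $n$. Can an observer who sees all the levels near the origin detect the change?

Local universality has since been proved for wide classes of potentials [5] and weights [6]. For a fixed measure with a determinate moment problem, Eichinger, Lukić and Woracek [7] characterized the regularly varying scaling limits by the local behavior of $\mu$. Bourgade and Huang [8] characterize the universal limits by loop equations. Closest to our question is Lubinsky's theorem [9] that the sine-kernel limit follows from its restriction to the diagonal, at points where a fixed compactly supported weight is positive and continuous. These results concern limits on the scale of the level spacing. At finite size, the density on the *whole* space is known to determine the external potential of a classical gas [10]. We know of no earlier bound, uniform in the weights and in the number of levels observed, that uses the density on an interval alone.

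This Letter proves such a bound and finds its exact order. We borrow the word *nearsightedness* from Kohn [11]. Let

$$
G(z)=\mathbb E\left|\operatorname{tr}(z-\mathbf H)^{-1}-\mathbb E\operatorname{tr}(z-\mathbf H)^{-1}\right|^2
$$

be the connected two-point Green's function at the points $z,\bar z$. Objects belonging to a second ensemble carry a tilde. Let $\delta_r$ be the total variation distance between the two configurations of levels in $[-r,r]$, that is, the largest difference between the probabilities of an event determined by those levels.

**Theorem.** *There is an absolute constant $C$ such that any two unitary ensembles, of any sizes $n$ and $\tilde n$, with $\rho=\tilde\rho$ on $(-R,R)$ have the following properties.*

*(a) For $0<r<R$,*

$$
\delta_r\le C\,\frac rR. \tag{3}
$$

*This also holds if one ensemble is replaced by the sine process of density $\nu>0$, for which $d\rho=\nu\,dx$.*

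*(b) For all $y>0$,*

$$
|G(iy)-\tilde G(iy)|\le \frac{C}{Ry}. \tag{4}
$$

*(c) The function $V-\tilde V=\frac12\log(d\tilde\mu/d\mu)$ has a continuous version on $(-R,R)$ such that*

$$
\operatorname*{osc}_{|x|\le R/3}\Big[V(x)-\tilde V(x)-\int_{|t|\ge R}\log\Big|1-\frac xt\Big|\,d(\rho-\tilde\rho)(t)\Big]
\le C+\frac12\log\frac1{R^4G(iR)\tilde G(iR)}. \tag{5}
$$

*The order in (3) is optimal. For every $0<r<R$ there is such a pair with $\delta_r=r/(2R)$, and a pair with absolutely continuous weights and $\delta_r\ge r/(3R)$.*

The interval $[-r,r]$ may hold a fixed fraction of the spectrum, and it may contain edges, gaps or singularities of the density. The hypothesis leaves the distant levels free: as we recall at the end, every nonatomic measure of total mass $n$ is the density of a unitary ensemble.

After some preparation, the proof has four steps. A maximum principle bounds the ratio of the two weights. An energy identity shows that this ratio varies slowly. The difference of the two kernels is then decomposed, and the decomposition is converted into a bound on probabilities. Below, $C$ and $c$ are positive absolute constants, and $\|\cdot\|_1$, $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. For a complex variable $\zeta$ we write $y=|\operatorname{Im}\zeta|$.

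We begin with identities for a single ensemble. Let $\varphi_j$ be the orthonormal polynomials of $\mu$ and put $K(z,w)=\sum_{j<n}\varphi_j(z)\varphi_j(w)$, so that $d\rho=K(x,x)\,d\mu$. With $a\wedge b=a_1b_2-a_2b_1$, the Christoffel–Darboux formula reads

$$
(z-w)K(z,w)=p(z)\wedge p(w),\qquad p=(z\varphi_{n-1}-b_{n-1}\varphi_{n-2},\ \varphi_{n-1}), \tag{6}
$$

where $b_{n-1}=\int x\varphi_{n-1}\varphi_{n-2}\,d\mu$ and $\varphi_{-1}=0$. As in the Riemann–Hilbert method [12], we pair $p$ with its Cauchy transform $q(\zeta)=\int p(t)(t-\zeta)^{-1}d\mu(t)$. Since $\int K(w,t)\,d\mu(t)=1$, Eq. (6) gives

$$
\frac{q(\zeta)\wedge p(w)}{w-\zeta}=\frac1{w-\zeta}-\int\frac{K(w,t)}{t-\zeta}\,d\mu(t),
\qquad q(\zeta)\wedge p(\zeta)=1. \tag{7}
$$

For real $x,t$ define $\Psi(x)=p(x)/\sqrt{K(x,x)}$ and

$$
k(x,t)=\frac{\Psi(x)\wedge\Psi(t)}{x-t},\qquad
\kappa_\zeta(x)=\frac{\Psi(x)\wedge p(\zeta)}{x-\zeta},\qquad
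\eta_\zeta(x)=\frac{q(\zeta)\wedge\Psi(x)}{x-\zeta}. \tag{8}
$$

The levels form a determinantal process with kernel $k$ relative to $\rho$. This kernel defines an orthogonal projection $P$ in $L^2(\rho)$, and $k(x,x)=\int k(x,t)^2d\rho(t)=1$ for every real $x$.

The right side of the first formula in (7) is the component of $(w-\zeta)^{-1}$ orthogonal to the polynomials of degree less than $n$. Consequently $P\eta_\zeta=0$, while $P\kappa_\zeta=\kappa_\zeta$, and

$$
\int\kappa_\zeta\kappa_{\zeta'}\,d\rho=\frac{p(\zeta)\wedge p(\zeta')}{\zeta-\zeta'},\qquad
\int\eta_\zeta\eta_{\zeta'}\,d\rho=-\frac{q(\zeta)\wedge q(\zeta')}{\zeta-\zeta'}. \tag{9}
$$

Put $\tau=q\wedge\bar p$ and $\alpha(\zeta)=y\|\kappa_\zeta\|\|\eta_\zeta\|$. The identity $(a\wedge b)(c\wedge d)=(a\wedge c)(b\wedge d)-(a\wedge d)(b\wedge c)$ yields

$$
4\alpha^2=1-|\tau|^2,\qquad
\frac{(x-t)k(x,t)}{(x-\zeta)(t-\zeta)}=\kappa_\zeta(x)\eta_\zeta(t)-\eta_\zeta(x)\kappa_\zeta(t). \tag{10}
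$$

In particular $|\tau|\le1$ and $\alpha\le\frac12$. Integrating the squared modulus of the second formula once and twice, we obtain

$$
d_\zeta(x):=\int\frac{(x-t)^2k(x,t)^2}{|t-\zeta|^2}\,d\rho(t)
=|x-\zeta|^2\big(|\kappa_\zeta(x)|^2\|\eta_\zeta\|^2+|\eta_\zeta(x)|^2\|\kappa_\zeta\|^2\big), \tag{11}
$$

$$
G(\zeta)=\frac12\iint\frac{(x-t)^2k(x,t)^2}{|x-\zeta|^2|t-\zeta|^2}\,d\rho(x)\,d\rho(t)=\frac{\alpha(\zeta)^2}{y^2}. \tag{12}
$$

Both quantities are strictly positive. Indeed, $\eta_\zeta\ne0$ because the support has more than $n$ points. Also $\kappa_\zeta(x)\neq0$, because $\Psi(x)$ is real and nonzero while $p(\zeta)\wedge\overline{p(\zeta)}\ne0$. Finally, expanding $q$ in the basis $p,\bar p$ and using (9) gives

$$
q=\frac{\tau p-\bar p}{p\wedge\bar p},\qquad
|q(\zeta)\wedge p(w)|\le\frac{|\zeta|+|w|}{y}\,\frac{\|\kappa_w\|}{\|\kappa_\zeta\|}. \tag{13}
$$

Off the real axis, the mean-field equation has an exact substitute. Set

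$$
U(\zeta)=\int\log\frac{|\zeta-t|}{|i-t|}\,d\rho(t),\qquad F(\zeta)=yK(\zeta,\bar\zeta)e^{-2U(\zeta)}.
$$

We claim that

$$
|\nabla\log F|\le\frac1y,\qquad|\nabla\log\alpha|\le\frac1y. \tag{14}
$$

If $\Delta_n(\mu)$ is the $n\times n$ Hankel determinant of $\mu$, then $K(\zeta,\bar\zeta)=\Delta_{n-1}(|t-\zeta|^2\mu)/\Delta_n(\mu)$. The polynomials vanishing at $\zeta$ form the orthogonal complement of $K(\cdot,\bar\zeta)$. Hence the ensemble of $n-1$ levels with weight $|t-\zeta|^2\mu$ has density $\rho-\omega$, where $d\omega=|\kappa_\zeta|^2d\rho/\|\kappa_\zeta\|^2$ is a probability measure. Differentiation of the determinant gives $\partial_\zeta\log K(\zeta,\bar\zeta)=\int(\zeta-t)^{-1}d(\rho-\omega)$. Therefore

$$
\partial_\zeta\log F=\frac1{\zeta-\bar\zeta}\int\frac{t-\bar\zeta}{t-\zeta}\,d\omega(t),
$$

which proves the first inequality. The second follows from (12), because the logarithmic gradient of $y/|x-\zeta|^2$ has length $1/y$.

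We use (14) as a Harnack inequality. If a positive function $u$ satisfies $u(\bar\zeta)=u(\zeta)$ and $|\nabla\log u|\le1/y$, then

$$
c\,\frac ys\le\frac{u(\zeta)}{u(x_0+is)}\le C\,\frac sy
\qquad\text{for } x_0\in\mathbb R,\ \ |\zeta-x_0|\le8s. \tag{15}
$$

Now consider two ensembles, and rescale so that $R=8$. Since the densities agree on $(-8,8)$, the function $U-\tilde U$ equals, up to a constant, the real part of

$$
\gamma(\zeta)=\int_{|t|\ge8}\log(1-\zeta/t)\,d(\rho-\tilde\rho)(t)+\gamma_0,\qquad|\zeta|<8.
$$

The real constant $\gamma_0$ will be chosen later. *From here on, $\tilde p(\zeta)$ and $\tilde\kappa_\zeta$ are multiplied by $e^{\gamma(\zeta)}$, and $\tilde q(\zeta)$ and $\tilde\eta_\zeta$ by $e^{-\gamma(\zeta)}$.* We leave $\tilde\Psi$ and $\tilde k$ as they were. The relation $\tilde q\wedge\tilde p=1$ and Eqs. (8)–(13) remain true, and $\tilde\alpha$ and $|\tilde\tau|$ are unchanged. The function

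$$
h(\zeta)=\frac{\|\tilde\kappa_\zeta\|}{\|\kappa_\zeta\|}
$$

is positive and continuous in the whole disc $|\zeta|<8$. Off the axis it is a constant multiple of $(\tilde F/F)^{1/2}$, so it obeys (15). On the axis, equality of the densities gives $h=e^{\gamma-(V-\tilde V)}$. Exchanging the ensembles replaces $h$ by $1/h$.

Multiplication by a bounded function $f$ supported in $(-8,8)$ maps $L^2(\tilde\rho)$ to $L^2(\rho)$. Put $\mathcal A(f)=(1-P)f\tilde P$ and $\mathcal B(f)=Pf(1-\tilde P)$. Because the densities are equal, these operators have the same norm:

$$
\|\mathcal A(f)\|_2^2=\|\mathcal B(f)\|_2^2=\mathcal E(f):=\int|f|^2d\rho-\iint f(x)\overline{f(t)}\,k(x,t)\tilde k(x,t)\,d\rho(x)\,d\rho(t). \tag{16}
$$

For $f$ equal to a cutoff of $h^{\pm1}$, one of them can be computed by almost analytic extension [13]. Let $\chi$ be smooth and compactly supported, with $|\chi^{(j)}|\le Cs^{-j}$ for $j\le6$. Fix $\theta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and set

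$$
\chi(x+iv)=\theta(v/s)\sum_{j=0}^5\chi^{(j)}(x)\frac{(iv)^j}{j!},\qquad dm=\frac1\pi\,\bar\partial\chi\,dA .
$$

Then $|dm|\le Cy^5s^{-6}dA$. Our extensions will always be supported in the disc. For $u$ holomorphic there, the Cauchy–Pompeiu formula says that $\int u(\zeta)(w-\zeta)^{-1}dm(\zeta)=\chi(w)u(w)$. Integrating (7) against $u\,dm$, we get

$$
\chi(w)u(w)=\int K(w,t)\chi(t)u(t)\,d\mu(t)+\int\frac{q(\zeta)\wedge p(w)}{w-\zeta}\,u(\zeta)\,dm(\zeta). \tag{17}
$$

Take $u(\zeta)=\tilde\kappa_\zeta(x')$ and $w=x$, and then exchange the ensembles. The results are the kernel identities

$$
\mathcal A(\chi h)(x,x')=\int\eta_\zeta(x)\tilde\kappa_\zeta(x')\,dm,\qquad
\mathcal B(\chi/h)(x,x')=\int\kappa_\zeta(x)\tilde\eta_\zeta(x')\,dm, \tag{18}
$$

valid for all real $x,x'$.

*The first step* is the maximum principle

$$
c\,\alpha(i)\,h(i)\le h(z)\le C\,\frac{h(i)}{\tilde\alpha(i)}
\qquad\text{for } z\in[-3,3]\text{ and for complex }|z|\le\tfrac12. \tag{19}
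$$

By symmetry it suffices to prove the upper bound. Let $\phi(x)=(16-x^2)^2$, and let $x_0\in(-4,4)$ maximize $\phi h$ on $[-4,4]$. Put $s=(4-|x_0|)/2$ and $\zeta_0=x_0+is$, so that $\phi(x_0)$ is comparable to $s^2$. Fix $\chi_0\in C_c^\infty(-1,1)$ with $\chi_0(0)=1$ and $0\le\chi_0(v)\le(1+v^2)^{-1}$. The cutoff

$$
\chi(t)=\frac{\phi(t)}{\phi(x_0)}\,\chi_0\Big(\frac{t-x_0}s\Big)
$$

has the required derivative bounds. By the choice of $x_0$,

$$
\chi(t)h(t)\le h(x_0)\Big(1-\frac{(t-x_0)^2}{|t-\zeta_0|^2}\Big).
$$

Write $d=d_{\zeta_0}(x_0)$ and $\tilde d=\tilde d_{\zeta_0}(x_0)$. Evaluate the first identity in (18) at $x=x'=x_0$ and use $|k\tilde k|\le(k^2+\tilde k^2)/2$. This gives

$$
h(x_0)\,\frac{d+\tilde d}2\le\int|\eta_\zeta(x_0)\tilde\kappa_\zeta(x_0)|\,|dm| .
$$

On the support of $m$ we have $|t-\zeta_0|\le C(s/y)|t-\zeta|$ for all real $t$. Equations (11) and (15) therefore give

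$$
|\eta_\zeta(x_0)\tilde\kappa_\zeta(x_0)|
\le\frac{\sqrt{d_\zeta(x_0)\tilde d_\zeta(x_0)}}{y}\,\frac{h(\zeta)}{\tilde\alpha(\zeta)}
\le C\,\frac{s^4}{y^5}\sqrt{d\tilde d}\;\frac{h(\zeta_0)}{\tilde\alpha(\zeta_0)} .
$$

Integrating and dividing by $d+\tilde d>0$, we find $h(x_0)\le Ch(\zeta_0)/\tilde\alpha(\zeta_0)\le Cs^{-2}h(i)/\tilde\alpha(i)$. Thus $\max\phi h\le Ch(i)/\tilde\alpha(i)$, and (19) holds on $[-3,3]$.

For the rest of the proof, fix a cutoff $0\le\chi\le1$ supported in $(-3,3)$ and equal to $1$ on $[-2,2]$, and extend it with $s=2$. The extension equals $1$ in the unit disc, and $m$ is supported in $1\le|\zeta|\le4$. For $|z|\le\frac12$, apply (17) with $w=z$ and $u(\zeta)=\int\tilde\kappa_\zeta\tilde\kappa_{\bar z}\,d\tilde\rho$. Divide by $\|\kappa_z\|\|\tilde\kappa_z\|$ and use (13) and (15):

$$
h(z)\le\max_{[-3,3]}h+C\int\frac{h(\zeta)}y\,|dm|\le\max_{[-3,3]}h+Ch(i).
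$$

This completes (19). In particular, the oscillation of $\log h$ on $[-3,3]$ is at most $\log[C/(\alpha(i)\tilde\alpha(i))]$. Since $\alpha(i)$ is comparable to $\alpha(8i)=8G(8i)^{1/2}$, and likewise for $\tilde\alpha$, part (c) is proved.

*The second step* is an energy estimate. Let $0<\varepsilon\le\frac12$ and $z=i\varepsilon$, and choose $\gamma_0$ so that $h(z)=1$. On the real line put

$$
S=\chi\,(h-h^{-1}),\qquad f(t)=\frac{S(t)}{t-z}=f_1(t)+if_2(t),
$$

with $f_1,f_2$ real. We shall show that

$$
\mathcal E(f)=\mathcal E(f_1)+\mathcal E(f_2)\le C,\qquad|\tau(z)-\tilde\tau(z)|\le C\varepsilon. \tag{20}
$$

By (19), the normalization implies $\alpha(i)h(i)\le C$ and $\tilde\alpha(i)/h(i)\le C$. Hence, on the support of $m$,

$$
\lambda(\zeta):=\|\eta_\zeta\|\|\tilde\kappa_\zeta\|+\|\kappa_\zeta\|\|\tilde\eta_\zeta\|=\frac{\alpha h+\tilde\alpha/h}{y}\le\frac C{y^3}. \tag{21}
$$

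It follows from (16) and (18) that $\mathcal E(S)^{1/2}\le\int\lambda\,|dm|\le C$.

Introduce the kernel $W_\zeta(x,x')=\kappa_\zeta(x)\tilde\eta_\zeta(x')-\eta_\zeta(x)\tilde\kappa_\zeta(x')$. Each $\kappa$ lies in the range of its projection and each $\eta$ in the null space. So, for bounded $g$ supported in $(-8,8)$,

$$
\|W_\zeta\|_1\le\lambda(\zeta),\qquad\Big|\int g(t)W_\zeta(t,t)\,d\rho\Big|\le\lambda(\zeta)\,\mathcal E(g)^{1/2}. \tag{22}
$$

Subtracting the two identities in (18) gives

$$
(\chi h)(x)\,\tilde k(x,x')-k(x,x')\,(\chi/h)(x')=\int k(x,t)S(t)\tilde k(t,x')\,d\rho(t)-\int W_\zeta(x,x')\,dm. \tag{23}
$$

Equip $\mathbb C^2\otimes\mathbb C^2$ with the symmetric bilinear form $\langle a\otimes b,c\otimes d\rangle=(a\wedge c)(b\wedge d)$, and let $M=q\otimes\tilde p-p\otimes\tilde q$. By (8),

$$
\langle\Psi(x)\otimes\tilde\Psi(x'),M(\zeta)\rangle=(x-\zeta)(x'-\zeta)W_\zeta(x,x'). \tag{24}
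$$

Insert the integrals defining $q$ and $\tilde q$ into $\int M(\zeta)(w-\zeta)^{-1}dm$. Partial fractions and the Cauchy–Pompeiu formula give, for $w=z$ and $w=\bar z$,

$$
M(w)=\int\frac{S(t)\,\Psi(t)\otimes\tilde\Psi(t)}{t-w}\,d\rho(t)+\int\frac{M(\zeta)}{w-\zeta}\,dm .
$$

Thus $D=(M(z)-M(\bar z))/(z-\bar z)$ satisfies

$$
D=\Sigma-\Lambda,\qquad
\Sigma=\int\frac{S\,\Psi\otimes\tilde\Psi}{t^2+\varepsilon^2}\,d\rho,\qquad
\Lambda=\int\frac{M(\zeta)}{\zeta^2+\varepsilon^2}\,dm. \tag{25}
$$

In the definition of $\mathcal E(f)$, use $2\operatorname{Re}(a\bar b)=|a|^2+|b|^2-|a-b|^2$ with $a=(x-z)^{-1}$ and $b=(t-z)^{-1}$. The factor $|a-b|^2$ cancels the denominator $(x-t)^2$ of $k\tilde k$. Together with (23) at $x=x'$, this gives

$$
\mathcal E(f)=\tfrac12\langle\Sigma,\Sigma\rangle-\iint\frac{S(t)}{t^2+\varepsilon^2}\,W_\zeta(t,t)\,d\rho\,dm .
$$

Now write $\frac12\langle\Sigma,\Sigma\rangle=\frac12\langle D,D\rangle+\langle\Sigma,\Lambda\rangle-\frac12\langle\Lambda,\Lambda\rangle$, and evaluate $\langle\Sigma,\Lambda\rangle$ by (24). We arrive at

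$$
\mathcal E(f)-\tfrac12\langle D,D\rangle=-\tfrac12\langle\Lambda,\Lambda\rangle
+\iint\frac{S(t)-2\zeta f_1(t)-2\varepsilon f_2(t)}{\zeta^2+\varepsilon^2}\,W_\zeta(t,t)\,d\rho\,dm. \tag{26}
$$

By (21) and (22), the double integral is at most $C+C\mathcal E(f)^{1/2}$ in modulus. For $\zeta,\zeta'$ in the support of $m$, Eqs. (9) and (13) give

$$
|\langle M(\zeta),M(\zeta')\rangle|\le C\lambda(\zeta)\lambda(\zeta')+\frac C{yy'}\Big(\frac{h(\zeta)}{h(\zeta')}+\frac{h(\zeta')}{h(\zeta)}\Big)\le\frac C{(yy')^3},
$$

so $|\langle\Lambda,\Lambda\rangle|\le C$.

The key point is the sign of the remaining term. The condition $h(z)=1$ means that $p\wedge\bar p=\tilde p\wedge\bar{\tilde p}=2i\varepsilon\|\kappa_z\|^2$ at $z$. Substituting (13) into $M(z)$ and taking the imaginary part, we obtain

$$
D=-\frac{\operatorname{Re}\big[(\tau-\tilde\tau)\,p\otimes\tilde p\big]}{2\varepsilon^2\|\kappa_z\|^2},\qquad
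-\tfrac12\langle D,D\rangle=\frac{|\tau-\tilde\tau|^2}{4\varepsilon^2}, \tag{27}
$$

with all functions evaluated at $z$. Equation (26) now says that

$$
\mathcal E(f)+\frac{|\tau-\tilde\tau|^2}{4\varepsilon^2}\le C+C\mathcal E(f)^{1/2},
$$

and (20) follows. By (10) and (12), this proves (4) for $y\le R/16$. For larger $y$, Eq. (4) follows from $0\le G,\tilde G\le1/(4y^2)$. Part (b) is proved.

*The third step* compares the kernels on $I=[-\varepsilon,\varepsilon]$. For an operator $E$ on $L^2(I,\rho)$, let $\|E\|_*$ be the infimum of $\|E_0\|_1+\|Z\|_2+\|Z'\|_2$ over all decompositions

$$
E=E_0+1_I\big[(1-P)Z\tilde P+PZ'(1-\tilde P)\big]1_I .
$$

We claim that

$$
\|1_I(\tilde P-P)1_I\|_*\le C\varepsilon. \tag{28}
$$

Let $x,x'\in J=[-2\varepsilon,2\varepsilon]$, and put

$$
b(t)=1-\frac{(t-x)(t-x')}{t^2+\varepsilon^2}=\frac{(x+x')t+\varepsilon^2-xx'}{t^2+\varepsilon^2}.
$$

Pair (25) with $\Psi(x)\otimes\tilde\Psi(x')$ and subtract the result from (23). This inserts the factors $b(t)$ and $b(\zeta)$ into the two integrals in (23). Next use

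$$
Sb=(x+x')f_1+\varepsilon^{-1}(\varepsilon^2-xx')f_2,\qquad Pf_j\tilde P=f_j\tilde P-\mathcal A(f_j),\qquad b(x)=1.
$$

For the kernel $T(x,x')=\tilde k(x,x')/h(x)-k(x,x')/h(x')$ we get

$$
T=\langle\Psi(x)\otimes\tilde\Psi(x'),D\rangle-\int b(\zeta)W_\zeta\,dm-(x+x')\mathcal A(f_1)-\frac{\varepsilon^2-xx'}\varepsilon\,\mathcal A(f_2). \tag{29}
$$

On $J\times J$ the first term has trace norm at most $C|\tau-\tilde\tau|\le C\varepsilon$, by (8) and (27). The second has trace norm at most $C\varepsilon$, by (22). The last two have Hilbert–Schmidt norm at most $C\varepsilon$, by (20). Hence

$$
\iint_{J\times J}T^2\,d\rho\,d\rho\le C\varepsilon^2. \tag{30}
$$

To estimate (29) in the norm $\|\cdot\|_*$, note that

$$
\frac{\varepsilon|x-t|}{|x-z||t-z|}\ge c\min\Big(1,\frac{|x-t|}\varepsilon\Big)
\qquad\text{for } |x|\le\tfrac32\varepsilon,\ t\in\mathbb R. \tag{31}
$$

Let $\xi$ equal $1$ on $I$, vanish for $|x|\ge\frac32\varepsilon$, and be linear in between. Put $\ell(x)=x\xi(x)$. Equations (12) and (31) give $\|[P,\ell]\|_2+\|[\tilde P,\ell]\|_2\le C\varepsilon$.

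In any decomposition of $E$ we may therefore commute $\ell$ past a projection, and bound the extra term by $\|[P,\ell]Z\|_1\le\|[P,\ell]\|_2\|Z\|_2$ or its analogue for $\tilde P$. So multiplying a kernel on $I\times I$ by $x$ or by $x'$ multiplies its norm $\|\cdot\|_*$ by at most $C\varepsilon$. Equation (29) then gives $\|1_IT1_I\|_*\le C\varepsilon$.

With $g=\xi\,(1-h^{-1})$ we have $\tilde k-k=T+\mathcal A(g)-\mathcal B(g)$ on $I\times I$. It remains to prove that $\mathcal E(g)\le C\varepsilon^2$. Write $\sigma=\operatorname{sign}(k\tilde k)$ and $e(x)=1-\int|k\tilde k|(x,t)\,d\rho(t)\ge0$, where integrals are over $(-8,8)$. Then

$$
\mathcal E(g)=\frac12\iint|k\tilde k|\,|g(x)-\sigma g(t)|^2\,d\rho\,d\rho+\int e\,|g|^2\,d\rho, \tag{32}
$$

and the same formula holds for $f$.

The left side of (31) is the sine of the angle between $x-z$ and $t-z$. Since $S$ is real, it follows that

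$$
|S(x)|\min(1,|x-t|/\varepsilon)\le C\varepsilon\,|f(x)\pm f(t)|\qquad\text{for } |x|\le\tfrac32\varepsilon .
$$

On $J$ we also have $|1-h^{-1}|\le|S|$ and

$$
|h(x)^{-1}-h(t)^{-1}|\le|S(x)-S(t)|\le|t-z|\,|f(x)-f(t)|+|x-t|\,|f(x)| .
$$

These inequalities show that $|g|\le C\varepsilon|f|$ and $|g(x)-g(t)|\le C\varepsilon|f(x)-f(t)|$ everywhere. They also show that $|g(x)+g(t)|\le C\varepsilon|f(x)+f(t)|$ outside $J\times J$. Thus all of (32) is bounded by $C\varepsilon^2\mathcal E(f)$, except for the part of $J\times J$ where $k\tilde k<0$.

On that part the two terms of $T$ have the same sign, so

$$
T(x,t)^2+T(t,x)^2\ge2|k\tilde k|\,h(x)^{-2}.
$$

By (30), the integral of $|k\tilde k|h(x)^{-2}$ over it is at most $C\varepsilon^2$. Exchanging the ensembles gives the same bound for $|k\tilde k|h(x)^{2}$. Since $g^2\le h^2+h^{-2}$, the exceptional part also contributes at most $C\varepsilon^2$. This proves (28).

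*The fourth step* passes from kernels to probabilities, by showing that

$$
\delta_\varepsilon\le\pi\,\|1_I(\tilde P-P)1_I\|_* . \tag{33}
$$

We use two published facts. Every trace-class operator $0\le Q\le1$ on $L^2(I,\rho)$ defines a determinantal process, whose law is weakly continuous in $Q$ for the trace norm [14]. If $Q\le Q'$, the two processes can be coupled so that the first configuration is contained in the second [15].

Fix an event and a finite-dimensional subspace $L\subset L^2(I,\rho)$. For $Q$ acting on $L$, the probability of the event is a polynomial in $Q$, by inclusion–exclusion. Its gradient $\Gamma$ is a Hermitian operator on $L$, and we claim that

$$
\|\Gamma\|\le1,\qquad\operatorname{tr}\big[Q\Gamma(1-Q)\Gamma\big]\le1. \tag{34}
$$

By continuity we may assume $0<Q<1$. Adding to $Q$ a small multiple $s>0$ of a rank-one projection increases the expected number of points by $s$. By the coupling, it changes the probability by at most $s$. This gives the first bound.

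For the second, identify another copy of $L$ with the functions on $\dim L$ extra sites. Consider the isometries from $L$ to $L\oplus L$, with orthogonal ranges,

$$
Y_1=\begin{pmatrix}\sqrt Q\\ \sqrt{1-Q}\end{pmatrix},\qquad Y_2=\begin{pmatrix}\sqrt{1-Q}\\ -\sqrt Q\end{pmatrix}.
$$

For an operator $Z$ on $L$, the projection onto the range of $Y_1+sY_2Z$ defines a determinantal process. Its restriction to $I$ has kernel

$$
Q+s\big(\sqrt{1-Q}\,Z\sqrt Q+\sqrt Q\,Z^*\sqrt{1-Q}\big)+O(s^2).
$$

Its joint density is the squared modulus of a normalized Slater determinant, which moves with speed $\|Z\|_2$ at $s=0$. Probabilities therefore change at a rate of at most $2\|Z\|_2$. Hence $|\operatorname{Re}\operatorname{tr}(\sqrt Q\,\Gamma\sqrt{1-Q}\,Z)|\le\|Z\|_2$ for every $Z$, which is the second bound.

Now let $Q_0,Q_1$ be the compressions of $P,\tilde P$ to $L$. Let $\Gamma_s$ be the gradient at $Q_s=(1-s)Q_0+sQ_1$, extended by zero. Since $Q_s\ge sQ_1$ and $1-Q_s\ge(1-s)(1-Q_0)$, Eq. (34) gives

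$$
\|\tilde P\,\Gamma_s(1-P)\|_2^2=\operatorname{tr}\big[Q_1\Gamma_s(1-Q_0)\Gamma_s\big]\le\frac1{s(1-s)} .
$$

The same bound holds for $(1-\tilde P)\Gamma_sP$. For any decomposition of $1_I(\tilde P-P)1_I$ we obtain

$$
\big|\operatorname{tr}[\Gamma_s(Q_1-Q_0)]\big|\le\|E_0\|_1+\frac{\|Z\|_2+\|Z'\|_2}{\sqrt{s(1-s)}} .
$$

Integrate over $0<s<1$, and take $L$ to contain the ranges of $1_IP1_I$ and $1_I\tilde P1_I$. This proves (33). Together with (28) it gives (3) for $r\le R/16$. For larger $r$, Eq. (3) is trivial.

The argument also applies when the first ensemble is the sine process. In that case take

$$
d\mu=dx,\qquad p(z)=\pi^{-1/2}(\sin\pi\nu z,\ \cos\pi\nu z),\qquad U(\zeta)=\pi\nu y .
$$

The integral defining $q$ is now improper, with tails that converge uniformly for $\zeta$ in the disc. Its value is $q(\zeta)=\sqrt\pi\,e^{\pm i\pi\nu\zeta}(1,\pm i)$ for $\pm\operatorname{Im}\zeta>0$. Equations (7)–(13) and (17) hold with the Paley–Wiener space in place of the polynomials. Moreover $|\tau|=e^{-2\pi\nu y}<1$, so $\alpha>0$, and $F=(1-e^{-4\pi\nu y})/4\pi$ satisfies (14).

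The function $U-\tilde U$ is harmonic in the disc, because both terms have Laplacian $2\pi\rho$ there. We take for $\gamma$ a holomorphic function, real on the axis, with this real part up to a constant. The first three steps are unchanged. In the fourth we let $L$ exhaust $L^2(I,\rho)$. The compressions then converge in trace norm, and total variation is lower semicontinuous under weak convergence. This completes part (a).

We turn to optimality. Take $n=2$, and let $\mu$ be carried by the four sites $-r,0,r,R$, with $\mu(\{a\})=\prod_{b\ne a}|a-b|^{-1}$. If $\{c,d\}$ is the complement of $\{a,b\}$, then by (1) the probability of the configuration $\{a,b\}$ is proportional to $|a-b|\,|c-d|$. Explicitly,

$$
\mathbb P\{-r,0\}=\mathbb P\{r,R\}=\frac{R-r}{8R},\quad
\mathbb P\{0,r\}=\mathbb P\{-r,R\}=\frac{R+r}{8R},\quad
\mathbb P\{-r,r\}=\mathbb P\{0,R\}=\frac14 .
$$

Every site is occupied with probability $\frac12$. This ensemble and its mirror image therefore have the same density on $(-R,R)$, and the displayed probabilities give $\delta_r=r/(2R)$.

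To obtain absolutely continuous weights, we recall why every nonatomic measure $\rho$ of mass $n$ is a density of levels. The construction is that of Tyler's scatter estimator and of Donaldson's balanced metrics [16]. Let $v(x)=(1,x,\dots,x^{n-1})^T$ and $\hat v=v/|v|$, and minimize

$$
\Phi(A)=\int\log(\hat v^TA\hat v)\,d\rho
$$

over positive definite matrices of determinant $1$. By compactness there is $a\in(0,1)$ such that $\rho\{|u\cdot\hat v|<a\}\le\frac34$ for every unit vector $u$. The smallest eigenvalue of $A$ is at least $\|A\|^{1-n}$. Taking for $u$ a top eigenvector, we get

$$
\Phi(A)\ge\frac n4\log\|A\|+2n\log a .
$$

So a minimizer exists. It satisfies $\int vv^T(v^TAv)^{-1}d\rho=A^{-1}$. The weight $d\mu=d\rho/(v^TAv)$ then has $K(x,x)=v^TAv$, and its density of levels is $\rho$.

In the two four-site examples, spread each atom of the density uniformly over a short interval. Use the same three intervals inside $[-r,r]$ for both, and keep the fourth outside $(-R,R)$. As the intervals shrink, $a$ can be kept fixed, so the minimizers stay in a compact set. Every limit point defines an ensemble with the four-site density. That ensemble is the one above, because (3) with an arbitrarily large window shows that the density determines the ensemble. The occupation probabilities therefore converge, and $\delta_r\ge r/(3R)$ once the intervals are short enough. The theorem is proved.

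To summarize, the exact density of levels on an interval determines the joint distribution of all levels in a concentric subinterval, up to a constant times the ratio of the lengths. This holds for every unitary ensemble at every finite size, and the order of the error is optimal over this class. The distant levels change the potential by their mean field, with the error bound (5). The argument requires $\beta=2$ and exact equality of the densities. We have not determined the best constant, and we do not claim that the order $r/R$ is optimal in the special case of a constant density.
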